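\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\stmtend}{\hfill$\diamond$}
\newcommand{\pfend}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of the State-Secrecy Theorem of Tsiamis, Gatsis and Pappas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the perfect secrecy theorem of Tsiamis,
Gatsis and Pappas, under its original hypotheses. The plant is linear and
Gaussian, with positive definite covariances and an invertible system matrix
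having no eigenvalue of modulus one. Its state is sent with a State-Secrecy
Code, acknowledgments are reliable, and packet losses are independent of the
plant. The theorem says that the user decodes every packet received, and that
once a single packet reaches the user but not the eavesdropper, the
eavesdropper's minimum mean square error diverges for each unstable state and
approaches the open-loop error for each stable state. We write down a
trajectory for which all intercepted packets are zero and observe that its
noise energy is a telescoping sum. Both limits then follow from one
Cauchy--Schwarz inequality. No filter recursion, Riccati equation or matrix
inversion lemma is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper, we revisit a secrecy guarantee for remote state estimation. A
sensor reports the state of a linear Gaussian plant to a user over a lossy
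link, and an eavesdropper overhears some of the packets. A State-Secrecy Code
sends the current state minus a matrix multiple of the last acknowledged
state. Tsiamis, Gatsis and Pappas~\cite{TGP} found the right matrix for plants
with positive definite covariances and with no eigenvalue at zero or on the
unit circle. Their main theorem says that, if the losses are independent of
the plant, one packet received by the user alone protects the current state
in the long run. The eavesdropper's minimum mean square error (mmse) diverges
for the unstable states, and for the stable states it approaches the error of
someone who hears nothing.

The difficulty is to bound the mmse from below for every pattern of losses.
The proof in~\cite{TGP} does so by following the eavesdropper's filter. It
imports from~\cite{TGPstable} a reduction to the worst pattern and a Riccati
recursion for that pattern. It inverts this recursion, checks a fixed point
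block by block, and then handles the unstable and the stable states by two
different arguments. We know of no other proof of the full theorem.

Our proof never computes the filter. For given channel outcomes the optimal
estimate is linear in the intercepted packets, so it is zero when they are all
zero. Hence, if a trajectory ends at $v$ and produces only zero interceptions,
the estimation error along it is exactly $v$. If little noise energy suffices
to generate that trajectory, the mmse must be large. After one packet has
reached the user alone, there is an explicit such trajectory for every $v$,
and its energy takes two lines to compute (Lemma~\ref{lem:main} in
Section~\ref{sec:code}).

The closest earlier work is~\cite{TGP}, to which the code and the theorem are
due, together with its predecessors for unstable~\cite{TGPcdc,TGPtac} and
stable~\cite{TGPstable} plants. Our trajectory generalizes an observation
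in~\cite[Remark~1]{TGPtac}: under the code used there, the missed packet hides
one noise sample forever. The general ideas we use are classical. They are the
link between estimation and least noise energy~\cite{Mortensen,Willems04}, the
Cauchy--Schwarz argument behind the Bayesian Cram\'er--Rao
bound~\cite{VanTrees}, inputs that leave an output at zero, as in undetectable
attacks~\cite{PDB}, and storage functions~\cite{Willems72}. Later work changes
the scheme to cope with attacked~\cite{Lucke} or absent~\cite{Kennedy}
acknowledgments, or obtains divergence in chosen directions from partial
encryption and a Riccati analysis~\cite{Hu}. Secrecy codes for general linear
systems are also the subject of~\cite{Marelli}, which we cite from memory and
could not compare with the present argument.

The contributions are as follows.
\begin{itemize}
\item We prove \cite[Theorem~1]{TGP} in full from one elementary lemma. Apart
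from basic linear algebra, the only fact quoted is the textbook description of
Gaussian conditioning (Lemma~\ref{lem:gauss}).
\item The same argument gives the convergence of the information matrices
established in~\cite{TGP}. It also gives perfect secrecy when eigenvalues on
the unit circle are allowed, provided that infinitely many packets reach the
user alone (Section~\ref{sec:ext}).
\end{itemize}

\section{Problem formulation}\label{sec:problem}
The model and the notion of secrecy are those of~\cite{TGP}. A prime denotes
transposition, $e_i$ is the $i$-th coordinate vector, and $\preceq$ is the
positive semidefinite order.

\subsection{Dynamical system model}
The state $x_k\in\R^n$ evolves as
\begin{equation}\label{eq:system}
x_k=Ax_{k-1}+w_k,\quad k\ge0,\qquad x_{-1}=0,
\end{equation}
so that $w_0=x_0$ is the initial state. The vectors $w_k$ are independent,
zero-mean and Gaussian, with covariances $W_0=\Sigma_0$ and $W_k=Q$ for
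$k\ge1$. All parties know $A$, $Q$ and $\Sigma_0$.

\begin{assumption}\label{as:one}
$A$ is invertible, $Q\succ0$ and $\Sigma_0\succ0$.\stmtend
\end{assumption}

\begin{assumption}\label{as:two}
$A=\diag(A_u,A_s)$, where all eigenvalues of $A_u\in\R^{n_u\times n_u}$ have
modulus greater than one and all eigenvalues of $A_s$ have modulus less than
one. Either block may be empty.\stmtend
\end{assumption}

In~\cite{TGP} the two blocks are also taken in real Jordan form, which we do
not need for Theorem~\ref{thm:main}. We write $Q_{12}$ and $Q_s$ for the upper
right and lower right blocks of $Q$.

\subsection{Channel model}
At time $k$ the sensor sends a packet $z_k\in\R^n$. The user gets it if
$\gamma_{u,k}=1$, and the eavesdropper gets it if $\gamma_k=1$. Otherwise the
corresponding variable is $0$ and that receiver sees an erasure symbol. The
sequence $(\gamma_{u,k},\gamma_k)_{k\ge0}$ is independent of $(w_k)_{k\ge0}$
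and may have any distribution. The user acknowledges each reception, and the
acknowledgments always reach both the sensor and the eavesdropper.

\subsection{MMSE estimation}
The eavesdropper's knowledge at time $k$ thus amounts to
\[
\mathcal I_k=\{\gamma_{u,j},\ \gamma_j,\ \gamma_jz_j:\ 0\le j\le k\}.
\]
Her estimate and error covariance are
\[
\hat x_k=\E\{x_k\mid\mathcal I_k\},\qquad P_k=\Cov\{x_k\mid\mathcal I_k\}.
\]
The user's estimate $\hat x_{u,k}$ is the conditional mean of $x_k$ given
$\gamma_{u,j}$ and $\gamma_{u,j}z_j$ for $j\le k$.

\subsection{Problem}
The benchmark for secrecy is the open-loop covariance
$P_k^{op}=\Cov\{x_k\}$, which is the error of an observer without data.

\begin{definition}[Perfect secrecy~\cite{TGP}]\label{def:secrecy}
Perfect secrecy means that, with probability one,
\begin{enumerate}
\item[(i)] $\hat x_{u,k}=x_k$ whenever $\gamma_{u,k}=1$;
\item[(ii)] $[P_k]_{ii}\to\infty$ for every $i\le n_u$;
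\item[(iii)] $[P_k-P_k^{op}]_{ii}\to0$ for every $i>n_u$.\stmtend
\end{enumerate}
\end{definition}

Let $S=\sum_{j\ge0}A_s^jQ_s(A_s')^j\succ0$, the unique solution of
\begin{equation}\label{eq:lyap}
S=A_sSA_s'+Q_s.
\end{equation}
By~\eqref{eq:system} and~\eqref{eq:lyap}, the lower right block
$P^{op}_{s,k}$ of $P_k^{op}$ satisfies
\begin{equation}\label{eq:oplimit}
P^{op}_{s,k}-S=A_s^k(P^{op}_{s,0}-S)(A_s')^k\to0.
\end{equation}

\section{Coding scheme}\label{sec:code}
We recall the code and the theorem, and then state the one lemma on which the
proof rests. The proofs are in the Appendix.

\begin{definition}[Critical event~\cite{TGP}]
A time $k$ is \emph{critical} if $\gamma_{u,k}=1$ and $\gamma_k=0$.\stmtend
\end{definition}

Let $t_k$ be the last time $t<k$ with $\gamma_{u,t}=1$, and put $t_k=-1$ if
there is none.

\begin{definition}[State-Secrecy Code~\cite{TGP}]
With $Y=\diag(0,S^{-1})$, the packets are
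\begin{equation}\label{eq:code}
z_k=x_k-L^{k-t_k}x_{t_k},\qquad L=A+Q(A')^{-1}Y.
\end{equation}
In~\cite{TGP}, $S$ and $Y$ are called $P_{s,\infty}$ and $Y_\infty$.\stmtend
\end{definition}

\begin{theorem}[Perfect secrecy~\cite{TGP}]\label{thm:main}
In the model of Section~\ref{sec:problem}, under Assumptions~\ref{as:one}
and~\ref{as:two}, suppose that with probability one there is at least one
critical time. Then the code~\eqref{eq:code} achieves perfect
secrecy.\stmtend
\end{theorem}

All that we need to know about $L$ can be read from its block form.
Multiplying~\eqref{eq:lyap} on the right by $(A_s')^{-1}S^{-1}$ gives
$S(A_s')^{-1}S^{-1}=A_s+Q_s(A_s')^{-1}S^{-1}$. So, as noted in~\cite{TGP},
\begin{equation}\label{eq:block}
L=\begin{bmatrix}A_u&Q_{12}(A_s')^{-1}S^{-1}\\
0&S(A_s')^{-1}S^{-1}\end{bmatrix}.
\end{equation}
The eigenvalues of $L$ are those of $A_u$ and of $A_s^{-1}$. Hence $L$ is
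invertible and $L^{-m}\to0$ as $m\to\infty$. The second block row shows that
$YL=(A')^{-1}Y$, which gives
\begin{equation}\label{eq:ids}
L-A=QYL,\qquad A'YL=Y.
\end{equation}

\begin{lemma}[MMSE bounds]\label{lem:main}
Under Assumptions~\ref{as:one} and~\ref{as:two} and the code~\eqref{eq:code},
the following holds with probability one. For all $k$ we have
$P_k\preceq P_k^{op}$. If $k_0$ is critical and $k\ge k_0$, then
\begin{equation}\label{eq:key}
(a'v)^2\le(a'P_ka)\,(v'J_kv)\quad\text{for all }a,v\in\R^n,
\end{equation}
where $J_k=Y+(L')^{k_0-k}\,(W_{k_0}^{-1}-Y)\,L^{k_0-k}$.\stmtend
\end{lemma}

Since $J_k\to Y$, requirements (ii) and (iii) follow from~\eqref{eq:key} by
two choices of $v$.

\begin{remark}[Role of the weighting matrix]
The number $v'J_kv$ is the noise energy of the trajectory that rests at zero
before $k_0$ and then follows the dynamics $L$ to reach $v$ at time $k$. For
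any invertible weighting matrix, such a trajectory is invisible to the
eavesdropper. The identities~\eqref{eq:ids} make the energy of each step after
$k_0$ equal to the increase of $x'Yx$ in that step. The instability of $L$
makes the initial jump at $k_0$ negligible for large $k$.\stmtend
\end{remark}

\begin{remark}[Comparison with the original proof]
The matrix $J_k$ solves the Lyapunov recursion~\cite[(23)]{TGP}, and our energy
identity~\eqref{eq:step} is equivalent to the fixed-point
equation~\cite[(29)]{TGP}. The gain lies in how the bound is reached and used.
The same trajectory works for every loss pattern with a critical event at
$k_0$, so no reduction to a worst pattern is needed. Its energy is computed
directly, so there is no Riccati recursion to derive and invert. Finally,
\eqref{eq:key} covers all coordinates at once. It replaces the block inversion
used in~\cite{TGP} for stable states, as well as the Riccati monotonicity
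argument for unstable states, which is written out there only for simple real
eigenvalues.\stmtend
\end{remark}

\section{Extensions and Discussion}\label{sec:ext}
Nothing in this section is used to prove Theorem~\ref{thm:main}.

\smallskip
\noindent\textbf{Information matrices.}
In~\cite[Proposition~1]{TGP}, the matrix $Y$ is identified as the limit of
$(P_k^{op})^{-1}$ through a convergence theorem for nonstabilizable Riccati
equations. Lemma~\ref{lem:main} gives this too.

\begin{corollary}\label{cor:info}
Under Assumptions~\ref{as:one} and~\ref{as:two}, $(P_k^{op})^{-1}\to Y$. Under
the hypotheses of Theorem~\ref{thm:main}, almost surely $P_k$ is invertible
from the first critical time on, and $P_k^{-1}\to Y$.\stmtend
\end{corollary}

\smallskip
\noindent\textbf{Growth rates and the unit circle.}
Section~IV of~\cite{TGP} suggests placing eigenvalues of modulus one in $A_u$
and asking for infinitely many critical events, but does not carry out the
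analysis. The next result confirms the suggestion. It also contains the growth
rate of~\cite[Lemma~2c]{TGP} for $P_k$, for all Jordan blocks.

\begin{proposition}\label{prop:circle}
Keep Assumption~\ref{as:one} and the code~\eqref{eq:code}. In
Assumption~\ref{as:two}, let $A_u$ be in real Jordan form with eigenvalues of
modulus at least one. For $i\le n_u$, let $|\lambda_i|$ be the modulus of the
eigenvalues of the Jordan block containing coordinate $i$. Put
$c=\min\{\lambda_{\min}(Q),\lambda_{\min}(\Sigma_0)\}$. Then, almost surely:
\begin{enumerate}
\item[a)] for all $k$ and all $i\le n_u$,
\[
[P_k]_{ii}\ge c\sum_{r\le k,\ r\text{ critical}}|\lambda_i|^{2(k-r)};
\]
\item[b)] if there is a critical time, then $[P_k-P_k^{op}]_{ii}\to0$ for all
$i>n_u$.
\end{enumerate}
In particular, perfect secrecy holds if there are almost surely infinitely
many critical times.\stmtend
\end{proposition}

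\section{Example}\label{sec:example}
For the plant simulated in~\cite{TGP},
\[
A=\begin{bmatrix}1.2&0\\0&0.7\end{bmatrix},\qquad
Q=\Sigma_0=\begin{bmatrix}1&0.8\\0.8&1\end{bmatrix},
\]
the bounds can be evaluated by hand. Here $Y=\diag(0,0.51)$, the diagonal
entries of $L$ are $1.2$ and $1/0.7$, and $[Q^{-1}]_{11}=1/0.36$. Let $k_0$ be
critical and $m=k-k_0\ge0$. Taking $a=v=e_1$ in Lemma~\ref{lem:main} gives
\[
[P_k]_{11}\ge0.36\cdot1.44^{m}.
\]
For $a=e_2$ and $v=0.7^mL^mQe_2$ we have $a'v=1$ and
$v'J_kv=0.51+0.49^{m+1}$. Hence
\[
\frac{1}{0.51+0.49^{m+1}}\le[P_k]_{22}\le[P_k^{op}]_{22}
=\frac{1-0.49^{k+1}}{0.51}.
\]
These bounds hold whatever the channel does at other times.

\section{Conclusion}
The secrecy theorem of~\cite{TGP} comes down to one property of the code.
After a critical event, any state $v$ can be reached without a trace in the
intercepted packets, at a noise energy that tends to $v'Yv$. Linearity of the
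optimal estimate turns this property into the required error bounds. As
in~\cite{TGP}, the guarantees concern the current state. We have not treated
singular $A$, for which the code~\eqref{eq:code} is undefined.

\appendix
\subsection*{Gaussian conditioning}
We use the following standard fact, in which singular covariances are allowed.

\begin{lemma}[see, e.g.,~\cite{AM}]\label{lem:gauss}
If $x$ and $y$ are jointly Gaussian with zero mean, there is a matrix $G$ such
that $x-Gy$ is independent of $y$. Consequently $\E\{x\mid y\}=Gy$ and
$\Cov\{x\mid y\}=\Cov\{x-Gy\}\preceq\Cov\{x\}$.\stmtend
\end{lemma}

\subsection*{Proof of Theorem~\ref{thm:main}}
The user knows $t_k$ and, by induction over the reception times, also
$x_{t_k}$. When $z_k$ arrives, the user computes $x_k=z_k+L^{k-t_k}x_{t_k}$.
This is (i).

Almost surely there is a critical time $k_0$ and the conclusions of
Lemma~\ref{lem:main} hold. Since $L^{-m}\to0$, we have $J_k\to Y$.

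For $i\le n_u$, take $a=v=e_i$ in~\eqref{eq:key}. Then
$[P_k]_{ii}[J_k]_{ii}\ge1$, while $[J_k]_{ii}\to Y_{ii}=0$. This is (ii).

For $i>n_u$, take $a=e_i$ and $v=\diag(0,S)e_i$. Both $a'v$ and $v'Yv$ equal
$\sigma=[\diag(0,S)]_{ii}>0$, and the lemma gives
\begin{equation}\label{eq:squeeze}
\frac{\sigma^2}{v'J_kv}\le[P_k]_{ii}\le[P_k^{op}]_{ii}.
\end{equation}
The left side tends to $\sigma$, and so does the right side
by~\eqref{eq:oplimit}. This is (iii).\pfend

\subsection*{Proof of Lemma~\ref{lem:main}}
\textit{Part A: the error is linear in the noise.}
Fix $k$. The channel outcomes up to time $k$ belong to $\mathcal I_k$, take
finitely many values, and are independent of the noise. We may therefore
condition on one value of positive probability and treat it as deterministic.
The stacked noise $w=(w_0,\dots,w_k)$ is still zero-mean Gaussian, with
covariance $W=\diag(W_0,\dots,W_k)$. Equations~\eqref{eq:system}
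and~\eqref{eq:code} define matrices $T$ and $C$ such that, for every input $w$,
\[
x_k=Tw,\qquad(\gamma_0z_0,\dots,\gamma_kz_k)=Cw.
\]
By Lemma~\ref{lem:gauss}, $\hat x_k=GCw$ for some matrix $G$, and
\[
P_k=MWM'\preceq P_k^{op},\qquad\text{where }M=T-GC.
\]

\textit{Part B: an invisible trajectory.}
Let $k_0\le k$ be critical and let $v\in\R^n$. Define
\[
d_j=\begin{cases}0,&-1\le j<k_0,\\ L^{j-k}v,&k_0\le j\le k.\end{cases}
\]
This is the solution of~\eqref{eq:system} for the input
$\omega=(\omega_0,\dots,\omega_k)$ with $\omega_j=d_j-Ad_{j-1}$, so
$T\omega=v$. Its packets $d_j-L^{j-t_j}d_{t_j}$ vanish for $j<k_0$. They also
vanish for $j>k_0$, because $\gamma_{u,k_0}=1$ forces $t_j\ge k_0$. The packet
at $k_0$ is not intercepted. Thus $C\omega=0$ and $M\omega=v$. The
Cauchy--Schwarz inequality for $W^{1/2}M'a$ and $W^{-1/2}\omega$ gives
\[
(a'v)^2=(a'M\omega)^2\le(a'P_ka)\,(\omega'W^{-1}\omega).
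\]

\textit{Part C: its energy telescopes.}
For $j>k_0$ we have $d_j=Ld_{j-1}$. The first identity in~\eqref{eq:ids} gives
$\omega_j=QYd_j$, and then the second gives
\begin{equation}\label{eq:step}
\begin{aligned}
\omega_j'Q^{-1}\omega_j&=(d_j-Ad_{j-1})'Yd_j\\
&=d_j'Yd_j-d_{j-1}'Yd_{j-1}.
\end{aligned}
\end{equation}
Also $\omega_{k_0}=d_{k_0}=L^{k_0-k}v$, and $\omega_j=0$ for $j<k_0$. Summing
over $j$,
\[
\omega'W^{-1}\omega=v'Yv+d_{k_0}'(W_{k_0}^{-1}-Y)d_{k_0}=v'J_kv.
\]
This proves~\eqref{eq:key}.\pfend

\subsection*{Proof of Corollary~\ref{cor:info}}
Let $k_0$ be critical and $k\ge k_0$. Taking $a=v$ in~\eqref{eq:key} shows
that $P_k\succ0$, and taking $a=P_k^{-1}v$ shows that $P_k^{-1}\preceq J_k$.
Therefore
\[
\diag\bigl(0,(P^{op}_{s,k})^{-1}\bigr)\preceq(P_k^{op})^{-1}
\preceq P_k^{-1}\preceq J_k.
\]
The first inequality follows from
$v'(P_k^{op})^{-1}v=\max_a(2a'v-a'P_k^{op}a)$ by restricting $a$ to vectors
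whose first $n_u$ entries vanish. Both ends of the chain tend to $Y$. Since
$P_k^{op}$ does not depend on the channel, for the first claim we may choose a
channel for which time $0$ is always critical.\pfend

\subsection*{Proof of Proposition~\ref{prop:circle}}
The matrix $L$ is still invertible, and \eqref{eq:oplimit}, \eqref{eq:block}
and~\eqref{eq:ids} still hold. The proofs of (i) and of Lemma~\ref{lem:main}
did not use $L^{-m}\to0$, so they remain valid.

\textit{Proof of a).}
Vectors with zero stable part form an $A$-invariant subspace on which $L=A$.
For each critical $r\le k$, the vector $b_r=(A')^{k-r}e_i$ lies in this
subspace. Apply Part~B with $k_0=r$ and $v=A^{k-r}b_r$. The resulting input
equals $b_r$ at time $r$ and zero at all other times. Let $\omega$ be the sum
of these inputs, and let $\beta=\sum_r\|b_r\|^2$. Then $e_i'M\omega=\beta$ and
$\omega'W^{-1}\omega\le\beta/c$, so Cauchy--Schwarz gives
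$[P_k]_{ii}\ge c\beta$.

A real Jordan form is block triangular, and each of its diagonal blocks is
either a real eigenvalue $\lambda$ or $|\lambda|$ times a plane rotation.
Hence the $i$-th row of $A^m$ has norm at least $|\lambda_i|^m$. This gives
$\|b_r\|\ge|\lambda_i|^{k-r}$ and proves a).

\textit{Proof of b).}
Let $k_0$ be critical and $i>n_u$. Let $s$ be column $i-n_u$ of $S$, and let
$L_s=S(A_s')^{-1}S^{-1}$. In~\eqref{eq:key} take $a=e_i$ and
\[
v=L^{k-k_0}\xi_k,\qquad
\xi_k=\begin{bmatrix}0\\L_s^{k_0-k}s\end{bmatrix}.
\]
By~\eqref{eq:block} the stable part of $v$ is $s$, so $a'v=v'Yv=\sigma$
and~\eqref{eq:squeeze} holds as before. Since $A_s$ is stable, $\xi_k\to0$,
and so
\[
v'J_kv=\sigma+\xi_k'(W_{k_0}^{-1}-Y)\xi_k\to\sigma.
\]
Both sides of~\eqref{eq:squeeze} thus tend to $\sigma$, which proves b).

Finally, each term of the sum in a) is at least one, so infinitely many
critical times give (ii).\pfend

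\end{document}
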